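# Identification of nonlinear dynamic controllers from data: stability and minimax rates

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This manuscript studies how to learn a controller with a hidden, possibly unstable, internal state. The data are one record of its inputs and outputs, taken in closed loop with an unknown and partially observed plant. Fagiano and Novara [1] treated static feedback of the full state, with a guarantee in the limit of infinitely many data.

We assume that the loop is Lipschitz and incrementally exponentially stable, with known constants and decay rate $\rho$. A small test signal is added at the sensors and actuators during the experiment. For a sufficiently long record of $N$ samples, with sufficiently small errors $\varepsilon$, the following hold with high probability.

- Every model of the loop that has the same constants and reproduces the record contains a controller able to replace the true one for all time. A simple model-free algorithm does so too.
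- With $p$ measured outputs, the worst-case trajectory deviation is $O\big(\varepsilon+\exp(-\sqrt{2\ln(1/\rho)\ln N/p}\,)\big)$, whatever the orders of plant and controller. For $\varepsilon=0$ this is optimal up to a constant factor.
- With $n$ hidden controller states, i.i.d. disturbances and a suitable test signal, the mean deviation is $O(\varepsilon+(\ln^2N/N)^{1/(n+p)})$. For $\varepsilon=0$ this is optimal up to the logarithm, even among learners that can measure the hidden state.

## 2 Problem formulation

An unknown plant and an unknown controller are connected as follows:

$$x(t+1)=f\big(x(t),\,u(t)+e_u(t),\,e_s(t)\big),\qquad y(t)=h(x(t))+e_y(t),\tag{1}$$

$$z(t+1)=\phi(z(t),y(t)),\qquad u(t)=\kappa(z(t),y(t)).\tag{2}$$

Only $y\in\mathbb R^p$ and $u\in\mathbb R^q$ are measured. The states $x\in X$, $z\in Z$ and the disturbance $e_s\in E_s$ lie in subsets of normed spaces of any dimension, and $E_s$ is compact. We use the $\infty$-norm on $\mathbb R^k$, and the maximum norm on products and on finite sequences. Write

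$$\xi=(x,z),\qquad w=(y,u),\qquad \eta=(e_y,e_u),\qquad e=(e_s,\eta).$$

A solution has *amplitude* $a$ if $|\eta(t)|\le a$ at all times.

**Assumption 1.** The maps $f,h,\phi,\kappa$ are Lipschitz with constant $L\ge1$. □

**Assumption 2.** There are $\rho\in(0,1)$ and $r>0$ such that any two solutions of amplitude $6r$, started anywhere in $X\times Z$ at a time $s$, satisfy

$$|\xi(t)-\xi'(t)|\le L\max\Big\{\rho^{t-s}|\xi(s)-\xi'(s)|,\ \max_{s\le\tau<t}\rho^{t-\tau}|e(\tau)-e'(\tau)|\Big\}.\tag{3}$$

These solutions leave invariant a nonempty compact set $\Xi\subset X_0\times Z_0$, where $X_0\subset X$ and $Z_0\subset Z$ are compact and have diameter at most $D$. □

A *run* is a solution that is defined for all $t\in\mathbb Z$ and stays in $\Xi$.

If the closed-loop map is a contraction with factor $\gamma<1$ for each admissible $e$, then (3) holds for every $\rho\in(\gamma,1)$ and a suitable $L$. Contraction is also the hypothesis of [1], where it is required only at $\eta=0$. Here it must persist for $|\eta|\le6r$, but $r$ may be small. Neither (1) nor (2) has to be stable alone, so integral action and unstable compensators are included.

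**Assumption 3.** The record $\tilde w(k)$, $k=0,\dots,N-1$, is within $\varepsilon$ of a run of amplitude $5r$. □

The density assumption of [1] is replaced by a finite-data condition. Section 3.4 shows that a random test signal produces it.

**Definition 1.** Let $\delta_m=r\rho^m/8$. The record is *$m$-rich* if $\varepsilon\le\delta_m$ and, for every run $w$ of amplitude $2r$ and every $t$, there is $k\in[m,N-1]$ with

$$|w(t-j)-\tilde w(k-j)|\le\delta_m\rho^{-j},\qquad j=0,\dots,m.\tag{4}$$

□

Normal operation is described by a run $(\xi^*,w^*)$ of amplitude $r$. At $t=0$ the learned controller takes over, having seen at most $N$ past values of $w^*$. We denote by $\hat x,\hat w$ the resulting plant state and signals under the same disturbances. Thus $\hat x(0)=x^*(0)$, and $\hat w=w^*$ for $t<0$.

**Problem 1.** Given $L,\rho,r,D,\varepsilon$ and the record, find a controller such that:

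1. for finite $N$, the new loop stays close to the original one for all $t\ge0$;
2. the deviation decreases with $N$ at the best possible rate. □

## 3 Theoretical results and computation

Throughout, set

$$\Lambda=2L^3,\qquad T=\min\{j\in\mathbb N:\ 8\Lambda^3\rho^j\le1\},\qquad M=T\lceil\log_2N\rceil.\tag{5}$$

Unless stated otherwise, the positive constants $K,c,m_0$ depend only on $L,\rho,r,D$. Their values may change from line to line.

### 3.1 Closed loop stability analysis

A *model* is any loop $(\hat f,\hat h,\hat\phi,\hat\kappa)$ of the form (1)–(2) that satisfies Assumptions 1–2 with the same constants. It has its own state and disturbance spaces. It is *unfalsified* if one of its runs of amplitude $5r$ is within $\varepsilon$ of the record. These models form a feasible set in the sense of Set Membership identification [2], and the true loop is one of them.

A *$\sigma$-fit* of a signal $w$ on $[s,t)$ is a sequence $\zeta(s),\dots,\zeta(t)\in\hat Z_0$ with

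$$|\zeta(\tau+1)-\hat\phi(\zeta(\tau),y(\tau))|\le\sigma,\qquad |u(\tau)-\hat\kappa(\zeta(\tau),y(\tau))|\le\sigma,\qquad s\le\tau<t.\tag{6}$$

The least possible $\sigma$ is the *residual* of $w$, and a fit attaining it is *optimal*.

To deploy a model, we discard its plant and connect $(\hat\phi,\hat\kappa)$ to the true plant. The initial state $\hat z(0)$ is the end point of an optimal fit of $w^*$ on $[-M,0)$.

**Theorem 1.** Let Assumptions 1–3 hold, and let the record be $m$-rich with $m\ge m_0$. For every unfalsified model and every run $w^*$ of amplitude $r$,

$$|\hat x(t)-x^*(t)|+|\hat w(t)-w^*(t)|\le K\rho^m\qquad\forall t\ge0.\tag{7}$$

*Proof.* Given in the Appendix. □

The stability condition of [1] asks that $\kappa-\hat\kappa$ have a small Lipschitz constant. That condition has no direct meaning here, because the two controllers have unrelated state spaces. Their responses to a common input may also separate exponentially.

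Theorem 1 asks instead that the learned controller stabilize *some* plant with which it explains the data. That plant need not have the order or structure of the true one. In the proof it is used to steer the learned controller, which excludes unstable modes hidden from the data. A small-gain argument like that of [1] is then applied over blocks of $T$ steps.

For smooth controllers, finitely many data also give exponential stability, with no residual term.

**Corollary 1.** In Theorem 1, suppose also that $Z$ and $\hat Z$ are normed spaces and that $\phi,\kappa,\hat\phi,\hat\kappa$ have $L$-Lipschitz derivatives. Then, for a possibly larger $m_0$, the trajectory $(\hat x,\hat z)$ is locally exponentially stable. A perturbation of size $U\le c$, applied to the state at a time $s\ge0$, has size at most $KU\,2^{-(t-s)/T}$ at every $t\ge s$.

*Proof.* Given in the Appendix. □

For linear systems, worst-case identification without open-loop stability is classical [3]. For nonlinear systems, [4] identifies plant models that are stabilized by the controller used in the experiment. In our setting both sides of the loop are unknown. Dynamic surrogate controllers are learned in [5], together with a candidate Lyapunov function whose validity is assessed afterwards.

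### 3.2 Learning algorithm

We do not claim that an unfalsified model can be found efficiently. The following algorithm needs no model. Define the regressor and its norm by

$$\omega(t)=\big(w(t-m),\dots,w(t-1),y(t)\big),\qquad \|\omega(t)\|=\max\Big\{|y(t)|,\ \max_{1\le j\le m}\rho^j|w(t-j)|\Big\}.$$

**Algorithm 1.** Controller learning with periodic anchoring.

1. Choose a predictor $g$ such that, for some $\Gamma\ge1$,
$$|g(\omega)-\tilde u(k)|\le\Gamma\big(\|\omega-\tilde\omega(k)\|+\rho^m\big)\qquad\forall\omega,\ \forall k\in[m,N-1].\tag{8}$$
2. At each time $t=0,T,2T,\dots$, consider the indices $k\in[m,N-1]$ with
$$\max_{1\le j\le m}|\tilde w(k-j)-\hat w(t-j)|\le r/2.$$
Select one that minimizes $\max_{1\le j\le m}\rho^j|\tilde w(k-j)-\hat w(t-j)|$.
3. For $t\le\tau<t+T$, apply $\hat u(\tau)=g(\omega)$. Here $\omega$ is the regressor of $\hat w$ at time $\tau$, with each sample $\hat w(t-j)$, $j\ge1$, replaced by $\tilde w(k-j)$. □

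Condition (8) holds for every $\Gamma$-Lipschitz function that fits the data within $\Gamma\rho^m$. Such a function can be, for example, a sparse basis expansion as in [1].

**Theorem 2.** Let Assumptions 1–3 hold, and let the record be $m$-rich with $m\ge m_0$. For every run $w^*$ of amplitude $r$, step 2 is always feasible and Algorithm 1 satisfies (7). Here $K$ and $m_0$ also depend on $\Gamma$. The nearest neighbor predictor satisfies (8) with a $\Gamma$ that depends only on $L,\rho,r,D$.

*Proof.* Given in the Appendix. □

A predictor fed with its own outputs can drift to histories that the true controller could never produce. Step 2 replaces its memory by a history that the true controller did produce. This replacement perturbs the loop, so it is made only every $T$ steps, which leaves time for the perturbation to decay. The cost is one evaluation of $g$ per step and one scan of the record per block.

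Retrieval of recorded windows is also used in [6], without a closed-loop guarantee. State resets appear in linear data-driven design in [7].

### 3.3 Parameter and test signal choice

Upper bounds on $L,\rho,D$ suffice, since Assumptions 1–2 remain true when these numbers increase. The controller of Theorem 1 does not need to know $m$. For Algorithm 1, $m$ is chosen from (9) below. The constants given by our proofs grow at least exponentially with $T$, and we have not optimized them.

**Assumption 4.** During the experiment, $e$ is the sum of natural disturbances and an independent test signal acting on $\eta$. The natural disturbances are i.i.d. with a law $\nu$ under which $|\eta|\le r$ and $e_s$ has support $E_s$. □

**Procedure 1.** Test signals.

- **(A)** Use i.i.d. values, uniform on $[-4r,4r]^{p+q}$.
- **(B)** Use (A) for the first half of the record. Divide the second half into stretches of length $2M+T$. In each stretch, independently, apply zero for $2M$ steps and then a burst of $T$ steps. The burst is uniform on $[-a,a]^{(p+q)T}$, where $a=r2^{-i}$ and $i$ is uniform on $\{0,\dots,\lceil\log_2N\rceil\}$. □

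The test signal need not be recorded.

### 3.4 Asymptotic analysis

In this subsection the constants may also depend on $p,q,\nu$, and in Theorem 5 on $n$. Put

$$\psi_N=\exp\Big(-\sqrt{2\ln(1/\rho)\ln N/p}\,\Big).$$

**Theorem 3.** Let Assumptions 1–4 hold with test signal (A). Let $m\ge1$, $\alpha\in(0,1)$ and $\varepsilon\le\delta_m/2$. If

$$N\ge K^m\rho^{-pm^2/2}\big(1+\ln(1/\alpha)\big),\tag{9}$$

then the record is $m$-rich with probability at least $1-\alpha$.

Consequently, for $N\ge K$ and $\varepsilon\le c$, the following holds with probability at least $1-1/N$. The controllers of Theorem 1, and Algorithm 1 with the nearest neighbor predictor and a suitable $m$, satisfy

$$\sup_{t\ge0}|\hat w(t)-w^*(t)|\le K(\varepsilon+\psi_N)$$

for all runs $w^*$ of amplitude $r$.

*Proof.* Given in the Appendix. □

**Theorem 4.** Let $D\ge12r$ and $\varepsilon=0$. For every learner, even one that knows the plant and chooses the test signal adaptively, there are a loop satisfying Assumptions 1–2 and a run of amplitude $r$ such that

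$$\sup_{t\ge0}|\hat w(t)-w^*(t)|\ge c\,\psi_N$$

with probability at least $3/8$. For test signal (A), a controller with one state variable suffices.

*Proof.* Given in the Appendix. □

The first lower bound uses the packing familiar from stable fading-memory systems [8], [9]. The new point is the matching upper bound. Instability of both subsystems, unmeasured disturbances and operation over an infinite horizon together cost only a constant factor.

The slow rate is caused by rare input patterns. On average, a controller of finite order is learned much faster. We say that a controller has *order $n$* if $Z\subset\mathbb R^n$ and $Z_0=[-D/2,D/2]^n$.

**Theorem 5.** Let Assumptions 1–4 hold with test signal (B), and let the true controller have order $n\ge1$. Let the disturbances in operation be i.i.d. with law $\nu$, independent of the record.

(a) Let $N\ge K$ and $\varepsilon\le c$. With probability at least $1-2/N$, every unfalsified model whose controller has order $n$ gives

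$$\sup_{t\ge0}\mathbb E\,|\hat w(t)-w^*(t)|\le K\Big(\varepsilon+\big(\ln^2N/N\big)^{1/(n+p)}\Big),\tag{10}$$

where the expectation is over the disturbances in operation.

(b) Let $D\ge12r$ and $\varepsilon=0$. There is a law $\nu$ such that every learner has, on some such loop, mean deviation at least $cN^{-1/(n+p)}$, averaged over the record. This holds even if the learner knows the plant, measures $z$ and chooses the test signal adaptively.

*Proof.* Given in the Appendix. □

Without excitation, imitation errors can grow exponentially with the horizon [10]. For smooth static state feedback, this can be prevented by derivative information [11], or by mixing clean and noise-injected demonstrations [12]. Signal (B) borrows the latter idea. Under partial observation, the bound obtained in [13] for a plasma model may still grow exponentially with time. We know of no earlier minimax rate, uniform in time, for nonlinear controllers with hidden unstable dynamics.

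**Example: an exact sparse fit that is unstable.**

Consider the controller

$$u(t)=G(t):=2y(t)+\tfrac52y(t-1)+\tfrac{25}8y(t-2),$$

connected to a stable linear plant of small gain. Take exact, persistently exciting data and the basis functions $y(t),\dots,y(t-3),u(t-1)$. The exact fits are

$$u(t)=G(t)+\lambda\big(u(t-1)-G(t-1)\big),\qquad\lambda\in\mathbb R.$$

Their coefficients have $\ell_1$ norm $2+\tfrac92|\lambda-\tfrac54|+\tfrac{33}8|\lambda|$, which is least at $\lambda=5/4$. With noise bound zero, the $\ell_1$ program of [1] returns this fit, since its pairwise constraints hold when all residuals vanish.

A single rounding error now makes $u-G$ grow like $(5/4)^t$. Thus [1] cannot be extended simply by taking a window as the feedback variable: the windows lie on a hyperplane, and its density assumption fails. The same predictor satisfies (8) for $m\ge3$, also with rounding errors of order $\rho^m$. Inside Algorithm 1 it therefore gives (7) on a sufficiently rich record.

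## Appendix

*Two tools.* Suppose that two solutions of amplitude $6r$ satisfy $|\xi-\xi'|(s)\le A$ and $|e-e'|(s+j)\le A\rho^j+b$ for $j\ge0$. Assumptions 1–2 give

$$\max\{|\xi-\xi'|,\ |w-w'|\}(s+j)\le\Lambda(A\rho^j+b).\tag{11}$$

The bound at time $s+j$ uses only $e_y(s+j)$ and earlier disturbances.

Next, let $(x,w)$ satisfy (1) with disturbance $e$, and let $(z',w')$ satisfy (2) on the same interval. Then $(x,z')$ is a closed-loop solution with signals $w'$ and disturbance

$$\big(e_s,\ e_y+y'-y,\ e_u+u-u'\big).$$

We call this *gluing* $w'$ to $x$. It changes the disturbance by $|w'-w|$, and it is a state-space form of the graph argument of [14]. Both tools also apply to models.

The next two lemmas are stated under the hypotheses of Theorem 1, with $m\ge T$. A *block* is an interval $[t,t+T)$. By (4) and time invariance, on each block there is a model run $(\bar x,\bar z,\bar w)$ of amplitude $5r$ with $|\bar w-w^*|\le r/4$. Any trajectory of the model controller within $r/2$ of $w^*$ can be glued to $\bar x$ without exceeding amplitude $6r$.

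**Lemma 1.** (a) Two $\sigma$-fits of $w^*$ on $[t-M,t)$ end within $K(\sigma+1/N)$ of each other.

(b) Every true run of amplitude $2r$ has residual at most $K\rho^m$ on every interval. Moreover, $1/N\le\rho^m$.

*Proof.* (a) On a block, start the model controller at the first point of a $\sigma$-fit $\zeta$ and feed it with $y^*$. By Lipschitz continuity, its state and output stay within $K_1\sigma$ of $\zeta$ and $u^*$.

If $K_1\sigma>r/2$, the claim follows from $\operatorname{diam}\hat Z_0\le D$. Otherwise, glue the trajectories obtained from the two fits to $\bar x$ and apply (11). Over one block, the distance $d$ between the fits becomes at most $\Lambda\rho^Td+K\sigma\le d/2+K\sigma$. Iterating over $M/T$ blocks proves the claim.

(b) Let $w$ be such a run. For each $\tau$, (4) provides a model run $(\bar x^\tau,\bar z^\tau,\bar w^\tau)$ of amplitude $5r$ with

$$|\bar w^\tau-w|(\tau-j)\le2\delta_m\rho^{-j},\qquad 0\le j\le m.$$

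Set $\zeta(\tau)=\bar z^\tau(\tau)$. Then $\hat\kappa(\zeta(\tau),y(\tau))$ is within $K\delta_m$ of $u(\tau)$, and $\hat\phi(\zeta(\tau),y(\tau))$ is within $K\delta_m$ of $\bar z^\tau(\tau+1)$.

With $s=\tau+1-m$, we have $|\bar w^{\tau+1}-\bar w^\tau|(s+j)\le r\rho^j/2$ for $0\le j<m$. Glue $\bar w^{\tau+1}$ to $\bar x^\tau$ and apply (11) with $A=\max\{D,r\}$, $b=0$. This gives $|\zeta(\tau+1)-\bar z^\tau(\tau+1)|\le K\rho^m$, so $\zeta$ is a $K\rho^m$-fit.

Finally, varying $e_y(t)$ moves a component of $y(t)$ over an interval of length $4r$. Hence (4) forces $2N\delta_m\ge4r$. □

For an input sequence $y$ on the block $[t,t+T)$, let $R(y)$ be the output of the true controller started at $z^*(t)$. Let $\hat R(z,y)$ be the output of the model controller started at $z$. Both maps are $K$-Lipschitz. Define the error function

$$\Delta_z(y)=R(y)-\hat R(z,y).$$

**Lemma 2.** There are constants $\theta\in(0,1]$ and $K$, and for each $a>0$ a constant $c_a>0$, with the following property.

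Let $(x_i,z_i,w_i)$, $i=1,2$, be solutions on the block of the loop formed by the true plant and the model controller. Both have the disturbance of $w^*$, except that the second has an additional error of size at most $\sigma$ at the plant input. Put $U=\max\{|x_1-x_2|,|z_1-z_2|\}$ and $\Delta=\Delta_{z_2(t)}$. Suppose that $U(t)$, $\sigma$ and $|w_2-w^*|$ are at most $c_a$, and that

$$|\Delta(y)-\Delta(y_2)|\le\sigma+\theta|y-y_2|\qquad\text{whenever }|y-y_2|\le a.\tag{12}$$

Then $U$ and $|w_1-w_2|$ are at most $K(U(t)+\sigma)$ on the block, and

$$U(t+T)\le U(t)/2+K\sigma.$$

*Proof.* Write $U_0=U(t)$. The first claim follows from Lipschitz continuity over $T$ steps. All signals constructed below are within $Kc_a$ of $w^*$. For small $c_a$, every glued solution therefore has amplitude $6r$.

First we use the model plant to remove the difference between the controller states. Glue $w_1$ to $\bar x$. Restart this model solution from $(\bar x(t),z_2(t))$ with the same disturbances, and call its signals $w_3$. By (11),

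$$u_3=\hat R(z_2(t),y_3),\qquad |w_3-w_1|(t+j)\le\Lambda U_0\rho^j.$$

In particular, $|y_3-y_2|\le K(U_0+\sigma)\le a$.

Next we pass to the true loop. Let $v_i=(y_i,R(y_i))$ for $i=2,3$, so that $v_i-w_i=(0,\Delta(y_i))$. Glue $v_3$ to $x_1$ and $v_2$ to $x_2$. These are two solutions of the true loop whose initial states differ by at most $U_0$. By (12), their disturbances at time $t+j$ differ by at most

$$|(v_3-w_1)-(v_2-w_2)|(t+j)+\sigma\le\Lambda U_0\rho^j+b,\qquad b=K(\sigma+\theta U_0).$$

By (11), $|x_1-x_2|$ and $|v_3-v_2|$ are at most $\Lambda(\Lambda U_0\rho^j+b)$ at time $t+j$. The triangle inequality then gives

$$|w_1-w_2|(t+j)\le2\Lambda(\Lambda U_0\rho^j+b).$$

Finally we return to the model loop. Glue both $w_1$ and $w_2$ to $\bar x$, and use (11) to bound $|z_1-z_2|(t+T)$. Together with the bound on $|x_1-x_2|$, this yields

$$U(t+T)\le2\Lambda^3\rho^TU_0+K(\sigma+\theta U_0).$$

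The first coefficient is at most $1/4$ by (5). Since $K$ does not depend on $\theta$, we can choose $\theta$ with $K\theta\le1/4$. □

*Proof of Theorem 1.* For $t=0,T,2T,\dots$, let $\zeta_t$ be the end point of an optimal fit of $w^*$ on $[t-M,t)$, with $\zeta_0=\hat z(0)$. Set

$$V(t)=\max\{|\hat x(t)-x^*(t)|,\ |\hat z(t)-\zeta_t|\},$$

so that $V(0)=0$.

For a sequence $\beta$ on the block with $|\beta|\le r$, let $w^\beta$ be the run obtained from $w^*$ by adding $\beta$ to $\eta$. Let $F_t(\beta)$ be its residual on $[t-M,t+T)$.

An optimal fit of $w^\beta$ restricts to an $F_t(\beta)$-fit of $w^*$ on $[t-M,t)$. By Lemma 1(a), its value at $t$ is within $K(F_t(\beta)+1/N)$ of $\zeta_t$. Since $u^\beta=R(y^\beta)$, Lipschitz continuity gives

$$|\Delta_{\zeta_t}(y^\beta)|\le K_2\big(F_t(\beta)+1/N\big).\tag{13}$$

Gluing $(y,R(y))$ to $x^*$ shows that $y=y^\beta$ for some $\beta$ with $|\beta|\le K_3|y-y^*|$, provided that $|y-y^*|\le a:=r/K_3$. Put $\theta'=\theta/(K_2K_3)$ and

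$$S_t=\frac1N+\max_{|\beta|\le r}\big(F_t(\beta)-\theta'|\beta|\big).$$

Lemma 1(b) gives $S_t\le K\rho^m$, and (13) gives

$$|\Delta_{\zeta_t}(y)|\le K_2S_t+\theta|y-y^*|\qquad\text{for }|y-y^*|\le a.$$

Apply Lemma 2 with $(\hat x,\hat z,\hat w)$ as the first solution. For the second, take $x_2=x^*$, $y_2=y^*$ and $z_2(t)=\zeta_t$. Its input error is $\Delta_{\zeta_t}(y^*)$, so we can take $\sigma=2K_2S_t$.

The optimal fit for $\beta=0$ ends within $KS_t$ of $z_2(t+T)$, by Lipschitz continuity. It also ends within $KS_t$ of $\zeta_{t+T}$, by Lemma 1(a). Therefore

$$V(t+T)\le V(t)/2+KS_t.$$

By induction, $V(t)\le K\rho^m$, and for large $m_0$ the smallness conditions of Lemma 2 hold on every block. We conclude that

$$|\hat x-x^*|(\tau)+|\hat w-w^*|(\tau)\le K\sum_{i=0}^{t/T}2^{-i}S_{t-iT},\qquad t\le\tau<t+T.\tag{14}$$

This implies (7). □

*Proof of Corollary 1.* By (13), Lemma 1(b) and the bound on $V$, the function $\Delta=\Delta_{\hat z(t)}$ is bounded by $K\rho^m$ on $|y-y^*|\le a$. Its derivative is $K$-Lipschitz. For large $m_0$, Taylor's formula with step $\rho^{m/2}\le a/2$ bounds this derivative by $K\rho^{m/2}\le\theta$ on $|y-y^*|\le a/2$.

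Since $|\hat y-y^*|\le a/4$, condition (12) holds around $y_2=\hat y$ with $\sigma=0$ and radius $a/4$. Lemma 2 shows that a small perturbation is halved on each block. Lipschitz continuity covers the steps between $s$ and the start of the next block. □

*Proof of Theorem 2.* For $t=0,T,2T,\dots$, now put

$$V(t)=\max\Big\{|\hat x-x^*|(t),\ \max_{1\le j\le m}\rho^j|\hat w-w^*|(t-j)\Big\}.$$

We prove by induction that $V(t)\le K_4\rho^m$ and that $|\hat w-w^*|\le r/4$ before $t$. Both hold at $t=0$. Below, $K$ does not depend on $K_4$, while $m_0$ may.

By (4) applied to $w^*$, step 2 is feasible and its minimum is at most $V(t)+\delta_m$. Let $(z',w')$ be the true controller trajectory behind the selected samples, shifted to $[t-m,t)$. Continue it over the block with input $\hat y$. For $1\le j\le m$,

$$|w'-w^*|(t-j)\le\min\big\{r,\ (2V(t)+2\delta_m)\rho^{-j}\big\}.$$

Gluing $w'$ to $x^*$ and applying (11) from time $t-m$ gives

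$$|z'(t)-z^*(t)|\le A:=2\Lambda V(t)+K\rho^m.$$

Let $b_j=\max_{0\le i<j}|\hat u-u'|(t+i)$, with $b_0=0$. We show inductively that $b_{j+1}\le\Gamma b_j+K\rho^m$ for $j<T$. Gluing $w'$ to $\hat x$ and applying (11) gives

$$\max\{|\hat x-x^*|,\ |w'-w^*|\}(t+i)\le\Lambda(A\rho^i+b_j),\qquad 0\le i\le j.\tag{15}$$

For large $m_0$, the right side is at most $r$. Hence gluing $w'$ to $x^*$ on $[t-m,t+j]$ gives a solution of amplitude $2r$.

Let $w^\circ$ be a run of amplitude $2r$ that agrees with the run $(\xi^*,w^*)$ before $t-m$ and then has the disturbances of this solution. By (11),

$$|w^\circ-w'|(\tau)\le\Lambda D\rho^{\tau-t+m}.$$

At time $t+j$, the regressor used by the algorithm is therefore within $b_j+K\rho^m$ of $\omega^\circ$, and $|u^\circ-u'|\le K\rho^m$. Applying (4) to $w^\circ$ and then (8) proves the inequality for $b_{j+1}$.

It follows that $b_T\le K\rho^m$. By (15), the deviations of $\hat x$ and $\hat w$ at time $t+i$ are at most $2\Lambda^2V(t)\rho^i+K\rho^m$. Thus

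$$V(t+T)\le2\Lambda^2\rho^TV(t)+K_5\rho^m\le V(t)/2+K_5\rho^m.$$

Taking $K_4=2K_5$ and $m_0$ large closes the induction and proves (7).

It remains to treat the nearest neighbor predictor. Let $\omega(k),\omega(l)$ be two noise-free regressors of the experiment, and put $d=\|\omega(k)-\omega(l)\|+r\rho^m$.

If $d>r$, then $|z(k)-z(l)|\le D\le Kd$. Otherwise, let $i\le m$ be the largest integer with $d\le r\rho^i$. Over the last $i$ steps, glue the controller of one segment to the plant of the other. Estimate (11), with $A=\max\{D,r\}$ and $b=0$, gives $|z(k)-z(l)|\le K\rho^i\le Kd$.

In both cases,

$$|\tilde u(k)-\tilde u(l)|\le K\big(\|\tilde\omega(k)-\tilde\omega(l)\|+\rho^m\big).$$

If $\tilde\omega(l)$ is nearest to $\omega$, then $\|\tilde\omega(k)-\tilde\omega(l)\|\le2\|\omega-\tilde\omega(k)\|$, and (8) follows. □

*Proof of Theorem 3.* Put $a=r/(128\Lambda^3)$, and choose $T_1$ with $D\rho^{T_1}\le a$. Fix a target run $(\xi^\circ,w^\circ,e^\circ)$ of amplitude $2r$. We bound from below the probability that a stretch of $T_1+m+1$ steps reproduces it, conditionally on the past.

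By compactness and full support, $|e_s-e_s^\circ|\le a$ has probability at least some $\pi>0$ at each step. Given the natural disturbance, $\eta$ is uniform on a cube of side $8r$ that contains $[-3r,3r]^{p+q}$. Put $c_1=\pi(a/4r)^{p+q}$.

During the first $T_1$ steps, require $|e-e^\circ|\le a$. This has probability at least $c_1^{T_1}$. At the time $s$ thus reached, (11) gives $|\xi-\xi^\circ|(s)\le2\Lambda a$.

From time $s$ on, introduce two auxiliary copies of the loop, both started at $\xi(s)$.

- The first couples the real plant with a copy of the controller, whose output is $u^A$. Its disturbance is $(e_s,\,e_y^\circ,\,e_u^\circ+d_u)$.
- The second couples the real controller with a copy of the plant, whose state is $x^B$. Its disturbance is $(e_s^\circ,\,e_y^\circ+d_y,\,e_u^\circ)$.

We define $d_y,d_u$ so that the real plant and controller receive their actual inputs:

$$e_y=e_y^\circ+d_y+h(x^B)-h(x),\qquad e_u=e_u^\circ+d_u+u^A-u.\tag{16}$$

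At time $s+j$, for $j=0,\dots,m$, require

$$|e_s-e_s^\circ|\le a,\qquad |d_y|\le a\rho^j,\qquad |d_u|\le a.$$

While these conditions hold, (11) keeps the first auxiliary loop within $3\Lambda^2a$ of the target, and the second within $2\Lambda^2a\rho^j$. Hence $|h(x^B)-h(x)|$ and $|u^A-u|$ are at most $5\Lambda^3a$.

Reveal the natural disturbance first, then $e_y$, then $e_u$. By (16), the requirements confine $e_y$ and $e_u$ to cubes of half-sides $a\rho^j$ and $a$, on which all coordinates lie in $[-3r,3r]$. Step $j$ therefore succeeds with conditional probability at least $c_1\rho^{pj}$. The whole stretch succeeds with probability at least

$$P=c_1^{T_1+m+1}\rho^{pm(m+1)/2}.$$

The signals of the second auxiliary loop are the real ones. On success,

$$\rho^{m-j}|w-w^\circ|(s+j)\le2\Lambda^2a\rho^m\le\delta_m/8,\qquad 0\le j\le m.$$

In this weighted distance, take a maximal family of target windows that are more than $\delta_m/4$ apart. The corresponding success events are disjoint, so the family has at most $1/P$ members. All members are reproduced somewhere in the record, except with probability at most

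$$P^{-1}\exp\big(-P\lfloor N/(T_1+m+1)\rfloor\big).$$

Under (9), this is at most $\alpha$. Every target window is then within $\delta_m/4+\delta_m/8+\varepsilon\le\delta_m$ of the record, which is (4).

For the last claim, let $\mu=\sqrt{2\ln N/(p\ln(1/\rho))}$, so that $\rho^\mu=\psi_N$. With $\alpha=1/N$, condition (9) holds for all $m\le\mu-K$. The largest such $m$ with $\varepsilon\le\delta_m/2$ satisfies $m\ge m_0$ and $\rho^m\le K(\varepsilon+\psi_N)$. Now apply Theorems 1 and 2. □

*Proof of Theorem 4.* Take a one-point plant with $h=0$, so that $y=e_y$, and use one component of $u$. Let $m$ be the least integer with $\rho^{-pm(m+1)/2}\ge4N$. Then $b:=r\rho^m\ge c\psi_N$.

For $j=0,\dots,m$, let $v_j$ range over a grid in $[-r,r]^p$ with spacing $2r\rho^{m-j}$ and at least $\rho^{-p(m-j)}$ points. This gives at least $4N$ patterns $v$. Consider the controllers

$$u(t)=\pm\Big(b-\max_{0\le j\le m}\rho^j|y(t-j)-v_j|\Big)_+ .$$

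With states $z_j(t)=\rho^jy(t-j)$, $1\le j\le m$, they satisfy Assumptions 1–2 with $L=1$ and $D=12r$.

At any time, at most one pattern gives a nonzero output. Run the learner's experiment with $u\equiv0$. It meets at most $N$ patterns, so some pattern $v$ is missed with probability at least $3/4$. On that event, the two controllers with pattern $v$ produce the same record.

In operation, use for $t<0$ a constant $y\in[-r,r]^p$ at distance at least $r$ from $v_0$, so that $u^*=0$. Then apply $y(m-j)=v_j$, which gives $u^*(m)=\pm b$. On the event above, the learner acts identically for both signs. For one of the signs, its error is at least $b$ with probability at least $3/8$.

For signal (A), take instead

$$z(t+1)=\rho\max\{|z(t)|,|y(t)|\},\qquad u(t)=\pm\big(b-\max\{|z(t)|,|y(t)|\}\big)_+ .$$

Let the natural disturbance be $e_y=(r,\dots,r)$. Then $z(0)=\rho r$ and $u(k)=0$ for $k<m$. For $k\ge m$, a nonzero output requires $|y(k-j)|<r\rho^{m-j}$ for all $j\le m$, which has probability at most $1/(4N)$. The record thus hides the sign with probability at least $3/4$.

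In operation, take $|y|=r$ for $t<0$ and $y=0$ afterwards. Then $u^*=0$ for $t<0$ and $u^*(t)\to\pm b$. The conclusion follows as before. □

*Proof of Theorem 5.* (a) Apply Theorem 3 to the first half of the record. With probability at least $1-1/N$, the record is $m_0$-rich. Then (14) holds, and $S_t\le1$ after enlarging $m_0$. The law of $S_t$ does not depend on $t$, so it suffices to bound $\mathbb ES_t$.

Let $W$ be the window of $w^\beta$ on $[t-M,t+T)$, where $\beta$ is an independent random burst as in (B). Write $F(W)$ for its residual. By (6), the residual is $(L+1)$-Lipschitz in the signal and $1$-Lipschitz in $(\hat\phi,\hat\kappa)$ for the uniform norm.

The second half of the record has $B\ge cN/\ln N$ stretches. Give each stretch an independent fictitious past with law $\nu$. Their last $M+T$ samples then become i.i.d. copies $W_1,\dots,W_B$ of $W$. By (11), these differ from the actual signals by at most $\Lambda D\rho^M\le K/N$. Every unfalsified model therefore satisfies

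$$F(W_i)\le s_0:=K(\varepsilon+1/N),\qquad i=1,\dots,B,$$

where we take $K\ge1$.

All values of $y$ in these windows lie in a fixed cube $Y$ of side $LD+12r$. On $Z_0\times Y$, the maps $(\hat\phi,\hat\kappa)$ of an unfalsified model are $L$-Lipschitz. Since the model matches a data point, they take values in a nonrandom ball of radius $K$. For $s\le1$, this class of maps on a cube of dimension $n+p$ has a uniform $s$-net with at most $\exp(Ks^{-(n+p)})$ elements [15].

A net element with $\mathbb P(F(W)>2s)\ge\lambda$ has all $F(W_i)\le2s$ with probability at most $\exp(-B\lambda)$. Take a union bound over the nets at the $O(\ln N)$ scales $s=2^ls_0\le1$. Each unfalsified controller is within $s$ of a net element with all $F(W_i)\le2s$. Hence, except with probability $1/N$, every unfalsified model satisfies

$$\mathbb P\big(F(W)>3s\big)\le K\big(s^{-(n+p)}+\ln N\big)\frac{\ln N}N,\qquad s_0\le s\le1.\tag{17}$$

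We now pass from a random burst to the maximum in $S_t$. Suppose that $S_t>6s+1/N$. Then some $\beta$ has $F_t(\beta)>6s+\theta'|\beta|$.

Let $a$ be the smallest burst amplitude with $a\ge|\beta|$. Since $a\le\max\{2|\beta|,r/N\}$ and $s\ge1/N$, we have $F_t(\beta)\ge ca$. The function $F_t$ is $K$-Lipschitz, by (11). It is therefore at least $F_t(\beta)/2>3s$ on a fixed positive fraction of the cube $[-a,a]^{(p+q)T}$.

This amplitude is selected with probability at least $c/\ln N$. Consequently,

$$\mathbb P(S_t>6s+1/N)\le K\ln N\;\mathbb P\big(F(W)>3s\big).$$

Together with (17), this yields

$$\mathbb ES_t\le Ks_0+K\int_0^1\min\Big\{1,\ \big(s^{-(n+p)}+\ln N\big)\frac{\ln^2N}N\Big\}\,ds.$$

Since $n+p\ge2$, the integral is at most $K(\ln^2N/N)^{1/(n+p)}$. This proves (10).

(b) Use the one-point plant, with $y$ i.i.d. uniform on $[-r,r]^p$ in operation. Let $z(t+1)$ be $\rho$ times the first $n$ entries of $(y(t),z(t))$.

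At $t=n$, the pair $(z,y)$ is independent of everything seen before takeover. It is uniform on a box containing the cube $[-r\rho^n,r\rho^n]^{n+p}$. Divide this cube into $H^{n+p}$ equal cells, with $H=\lceil(4N)^{1/(n+p)}\rceil$. On each cell, let $\kappa$ be the distance to the cell boundary times an independent random sign. Set $\kappa=0$ elsewhere. These loops satisfy Assumptions 1–2 with $L=1$ and $D=12r$.

The record and the samples seen before takeover reveal at most $2N$ signs. At least half of the signs remain conditionally uniform, so $\mathbb E|\hat u(n)-u^*(n)|\ge c/H$. Some fixed choice of signs attains this bound. □
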